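# Does Rissanen's Bound Hold for Every Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logarithmic loss, a predictor that must learn a $d$-parameter source has cumulative regret at least $(d/2-o(1))\log T$ at almost every parameter. This is Rissanen's theorem. For a general bounded loss, the standard guarantee is of order $\sqrt{T\log T}$, and the regret that is unavoidable at almost every parameter has not been known.

We determine it for regular memoryless sources that are twice continuously differentiable in the parameter, and for finite Markov chains. For every bounded loss we identify a coefficient $\kappa(\theta)$ such that every predictor has regret at least $(\kappa(\theta)-o(1))\log T$, at almost every $\theta$ and along almost every sample path. One predictor attains this bound almost everywhere. No continuity, convexity or margin condition is placed on the loss. Smoothness of the source is necessary. If its first derivative is only $\alpha$-Hölder, with $0\le\alpha<1$, the almost-everywhere regret is at most $T^{(1-\alpha)/2+o(1)}$, and a binary classification problem attains this exponent.

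**keywords**: universal prediction, general loss functions, almost-everywhere lower bounds, superefficiency

## 1 Introduction

Many prediction systems are refitted after every observation. A spam filter updates its classifier with each labelled message, a weather service revises its rain model each day, and a compressor adapts its code to the text it has read. Each is judged by its own loss, and each does worse than it would if it knew the distribution of its data. The accumulated difference is its regret.

For logarithmic loss the smallest possible regret is well understood. In a smooth family with $d$ parameters, regret $(d/2)\log T$ is attainable. Rissanen (1984) showed that no predictor improves on it outside a set of parameters of Lebesgue measure zero. This says more than a minimax bound, because it applies to almost all sources and not only to the hardest ones.

For other losses the theory is much less complete. Merhav and Feder (1998) transfer the logarithmic-loss guarantee to any bounded loss through Pinsker's inequality, which gives regret $O(\sqrt{dT\log T})$. They leave open the development of a general-loss theory parallel to the logarithmic one, including stronger lower bounds. Worst-case analysis does not supply such a theory. Guessing the tosses of a biased coin has minimax regret of order $\sqrt T$, yet the regret of the majority rule stays bounded at every fixed bias.

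There are two obstacles. Proofs of Rissanen's theorem use the fact that cumulative logarithmic loss is a code length, and other losses have no such identity. In addition, the best action under a general loss need not be unique or continuous in the parameter. It may jump on a dense set.

This paper asks how much regret almost every source forces, whether one predictor can pay exactly that amount, and how much smoothness the answer needs. We settle these questions for memoryless parametric sources, with side information allowed. We then extend the exact law to finite Markov chains.

### 1.1 Main contributions

*A lower bound for almost every source and sample path.* The oracle risk is an infimum of uniformly smooth functions of the parameter, so it has a second-order expansion almost everywhere. This defines a curvature for every bounded loss. Measured against Fisher information, the curvature gives a coefficient $\kappa(\theta)$. Theorem 3.3 shows that the lower limit of regret divided by $\log T$ is at least $\kappa(\theta)$, almost surely, at almost every $\theta$. In place of the coding argument, the proof uses a martingale that reveals the data and the binary digits of the parameter together.

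*Attainment.* Theorem 3.4 gives a predictor whose regret is $(\kappa(\theta)+o(1))\log T$ at almost every $\theta$, both almost surely and in expectation. It acts on parameter estimates that do not depend on the loss. At almost every parameter, the bound of order $\sqrt{T\log T}$ is thus replaced by a logarithmic one with the optimal constant. Theorem 4.1 gives both results for Markov chains.

*The role of smoothness.* Theorem 3.5 finds the sharp regret exponent for sources with fewer than two derivatives. In particular, there is a regular one-parameter source whose logarithmic-loss regret is $O(\log T)$, while every classifier has regret at least $T^{1/2-o(1)}$ at almost every parameter.

### 1.2 Related literature

**Logarithmic loss.** Clarke and Barron (1990) give the exact asymptotics of Bayes mixtures. Merhav and Feder (1995) and Barron and Hengartner (1998) extend Rissanen's lower bound. Statements along sample paths go back to Dawid (1984) and Barron (1985). All of these results use the coding or likelihood interpretation of the loss.

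**Other particular losses.** Rissanen (1984) also treats squared error for Gaussian ARMA processes. Wei (1992) and Skouras and Dawid (1998) study accumulated squared error along sample paths. Merhav, Feder and Gutman (1993) treat Hamming loss for binary Markov sources. Yamanishi (1998) obtains logarithmic upper bounds under smoothness conditions on the loss. Efron (1975) computes the excess error, of order $1/n$, of specific parametric classifiers. Our results require no structure in the loss, and the lower bound applies to all predictors.

**General bounded losses.** Square-root bounds appear in Merhav and Feder (1998) and Hutter (2003), in per-round form in Xu and Raginsky (2022) and Hafez-Kolahi et al. (2023), and with high probability in Frey, Manton and Zhu (2026). Hafez-Kolahi et al. (2021) prove lower bounds of order $1/n$ for quadratic-type losses, averaged over a prior. An average over a prior does not give a bound at almost every parameter, as the coin example shows.

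In the adversarial setting, Abernethy et al. (2009) relate regret to the geometry of the oracle risk: bounded curvature gives $\log T$, and a kink gives $\sqrt T$. Frongillo et al. (2026) study worst-case guarantees that hold for many proper losses at once. We use the same geometric object, at a typical parameter. To our knowledge, no earlier result determines the almost-everywhere regret for an arbitrary bounded loss.

**Superefficiency.** Le Cam (1953) showed that an estimator can be asymptotically superefficient only on a null set; see also van der Vaart (1998, Chapter 8). For unrestricted estimators, such results control expected risk along subsequences. They do not bound the lower limit of a cumulative loss along a sample path. From this theory we take the reduction to a Gaussian experiment and the one-step estimator. Our strong law for logarithmic averages follows the covariance argument of Lacey and Philipp (1990).

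## 2 Problem Formulation

**The source.** Observations $Z_1,Z_2,\dots$ are independent with common law $P_\theta$, where $\theta$ is an unknown point of an open set $\Theta\subseteq\mathbb R^d$. The law has density $p_\theta(z)$ with respect to a $\sigma$-finite measure $\mu$, jointly measurable in $(\theta,z)$.

**Assumption 2.1 (Regular source).** The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)$ is injective and continuously differentiable. The Fisher information
$$J(\theta)=4\int\nabla\sqrt{p_\theta}\,(\nabla\sqrt{p_\theta})^{\top}d\mu$$
is positive definite for every $\theta\in\Theta$.

**Loss and oracle benchmark.** Let $\mathcal A$ be any nonempty set of actions, and let $\ell(a,z)$ be a loss, measurable in $z$. The risk, the oracle risk and the excess risk are
$$R(a,\theta)=\mathbb E_\theta\,\ell(a,Z),\qquad h(\theta)=\inf_{a\in\mathcal A}R(a,\theta),\qquad r(a,\theta)=R(a,\theta)-h(\theta).$$
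Side information is included by taking $Z=(X,Y)$ and letting $\mathcal A$ be a class of functions of $X$, possibly all measurable ones.

**Predictors and regret.** A predictor chooses $A_n\in\mathcal A$ from $Z_1,\dots,Z_n$ and an independent random seed, and then incurs $\ell(A_n,Z_{n+1})$. We require $\ell(A_n,z)$ to be jointly measurable in the data, the seed and $z$. The regret is
$$\mathrm{Reg}_T(\theta)=\sum_{n=1}^{T}r(A_n,\theta).$$
This random variable sums the conditional expected excess losses. Its mean is the usual expected regret against an oracle that knows $\theta$. "Almost every $\theta$" always refers to Lebesgue measure.

**Smoothness condition.** The logarithmic law uses one more assumption.

**Assumption 2.2 (Smooth risks).** Each $R(a,\cdot)$ is twice continuously differentiable. On every compact subset of $\Theta$, these functions and their first two derivatives are bounded uniformly in $a$, and their Hessians are equicontinuous.

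If $\theta\mapsto p_\theta\in L^1(\mu)$ is twice continuously differentiable, Assumption 2.2 holds for *every* bounded loss. Indeed, the maps $p\mapsto\int\ell(a,z)p(z)\,d\mu$ are uniformly bounded linear functionals on $L^1(\mu)$. Likewise, it holds for every loss with $|\ell(a,z)|\le\Lambda(z)$ if $\theta\mapsto\Lambda p_\theta\in L^1(\mu)$ is twice continuously differentiable. Nothing is assumed about how the loss varies with the action.

## 3 Regret at almost every parameter

**The coefficient.** Under Assumption 2.2, let $\mathcal F$ be the closure of $\{R(a,\cdot):a\in\mathcal A\}$ under locally uniform convergence of a function and its first two derivatives. By the Arzelà–Ascoli theorem, $\mathcal F$ is compact and metrizable. Write $r(f,\theta)=f(\theta)-h(\theta)$ for $f\in\mathcal F$, and let
$$\mathcal F(\theta)=\{f\in\mathcal F:f(\theta)=h(\theta)\}.$$
This set of optimal risk functions is nonempty and compact, even if no action attains the infimum.

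On each closed ball in $\Theta$, the function $h(\theta)-C|\theta|^2$ is concave for some $C$, being an infimum of concave functions. By Alexandrov's theorem, at almost every $\theta$ there are a vector $\nabla h(\theta)$ and a symmetric matrix $\nabla^2h(\theta)$ with
$$h(\theta+v)=h(\theta)+\nabla h(\theta)^\top v+\tfrac12v^\top\nabla^2h(\theta)v+o(|v|^2).$$
We call such a $\theta$ an *expansion point*.

**Definition 3.1 (Regret coefficient).** At an expansion point, set
$$\mathcal Q(\theta)=\{\nabla^2f(\theta)-\nabla^2h(\theta):f\in\mathcal F(\theta)\},\qquad
\boxed{\ \kappa(\theta)=\tfrac12\min_{Q\in\mathcal Q(\theta)}\operatorname{tr}\big(J(\theta)^{-1}Q\big).\ }$$

For $f\in\mathcal F(\theta)$, the function $f-h$ is nonnegative and vanishes at $\theta$. Hence $\mathcal Q(\theta)$ is a compact set of positive semidefinite matrices, and $0\le\kappa(\theta)<\infty$.

**Example 3.2 (Kinks in every interval).** For a Bernoulli source, risks are affine in $\theta$, so $\kappa(\theta)=-\frac12\theta(1-\theta)h''(\theta)$. Every Lipschitz concave $h$ is the oracle risk of a bounded loss, namely $\ell(a,z)=h(a)+h'_+(a)(z-a)$ with $a\in(0,1)$. Take
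$$h(\theta)=\theta(1-\theta)-\sum_{j\ge1}2^{-j}|\theta-q_j|,$$
where $(q_j)$ enumerates the rationals in $(0,1)$. Every interval contains a kink, and so contains a copy of the coin-guessing problem. Nevertheless $\kappa(\theta)=\theta(1-\theta)$ almost everywhere, exactly as for squared loss.

### 3.1 The lower bound and its attainment

**Theorem 3.3 (Lower bound).** *Under Assumptions 2.1 and 2.2, fix any predictor. For almost every $\theta$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\theta)}{\log T}\ \ge\ \kappa(\theta)\qquad\mathbb P_\theta\text{-almost surely}.$$
*The same bound holds for $\mathbb E_\theta\,\mathrm{Reg}_T(\theta)$.*

The proof is in Appendix A. It has two parts. First, near an expansion point, every competitive action has an excess risk that is asymptotically a nonnegative quadratic with Hessian in $\mathcal Q(\theta)$. This bounds the risk at time $n$, averaged over a cube of side of order $n^{-1/2}$. Second, whether a predictor beats that average depends on the digits of $\theta$ at that scale and on recent data. Widely separated times involve different digits and different data, so gains and losses cancel in the sum.

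The exceptional null set depends on the predictor and cannot be removed. A predictor that always plays an action optimal for $\theta_0$ has no regret at $\theta_0$.

**Theorem 3.4 (Attainment).** *Under Assumptions 2.1 and 2.2, there is a predictor such that, for almost every $\theta$,*
$$n\,\mathbb E_\theta\,r(A_n,\theta)\to\kappa(\theta),\qquad\text{and}\qquad\frac{\mathrm{Reg}_T(\theta)}{\log T}\to\kappa(\theta)\quad\mathbb P_\theta\text{-almost surely}.$$

The proof is in Appendix B. The predictor computes an efficient estimate of $\theta$, perturbed by asymptotically negligible noise. It then plays an action that is nearly optimal for the estimate, breaking ties by the trace in Definition 3.1. The noise keeps the estimate from concentrating on the small sets where the tie-break is irregular.

### 3.2 Values of the coefficient

**Logarithmic loss.** On a finite alphabet, let the actions be the probability vectors with all entries at least $\epsilon$, and suppose all entries of $p_\theta$ exceed $\epsilon$. The excess risk is a Kullback–Leibler divergence, so $\mathcal Q(\theta)=\{J(\theta)\}$. This gives Rissanen's constant $\kappa(\theta)=d/2$.

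**A strictly proper loss with coefficient zero.** In Example 3.2, take instead a continuous, bounded, strictly decreasing $h'$ whose derivative vanishes almost everywhere. Each $\theta$ then has its own unique optimal action. Yet the optimal regret is $o(\log T)$ almost everywhere. The number of parameters to be learned therefore gives no logarithmic lower bound by itself.

**Classification.** Let $X\sim N(0,I_d)$ with $d\ge2$, and let $\mathbb P_\theta(Y=1\mid X)=\sigma(\theta^\top X)$, where $\sigma$ is the logistic function and $\theta\ne0$. Use zero–one loss and allow all classifiers. Then
$$\kappa(\theta)=\frac{d-1}{4\int_{\mathbb R}\sigma'(x)\,e^{-x^2/(2|\theta|^2)}\,dx}\ \ge\ \frac{d-1}{4}.\tag{3.1}$$
Appendix B.3 gives the calculation. At almost every $\theta$, every online classifier makes in expectation at least $(\frac{d-1}{4}-o(1))\log T$ more mistakes than the Bayes classifier.

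### 3.3 When the source has fewer than two derivatives

Assumption 2.1 suffices to estimate $\theta$ efficiently. It does not suffice for logarithmic regret.

**Theorem 3.5 (Rough sources).** *Let $\alpha\in[0,1)$.*

1. *Suppose Assumption 2.1 holds. Suppose also that on every closed ball in $\Theta$, uniformly in $a$, the risks $R(a,\cdot)$ and their gradients are bounded and the gradients are $\alpha$-Hölder. Then some predictor satisfies $\mathrm{Reg}_T(\theta)\le T^{(1-\alpha)/2+o(1)}$ almost surely, at almost every $\theta$.*
2. *There is a one-parameter binary classification problem with zero–one loss that satisfies these hypotheses, and in which every predictor satisfies $\mathrm{Reg}_T(\theta)\ge T^{(1-\alpha)/2-o(1)}$ almost surely, at almost every $\theta$.*

The proof is in Appendix C. For $\alpha=0$, the hypothesis on the risks follows from Assumption 2.1 for every bounded loss.

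The source in part 2 has $\mathrm{KL}(P_\theta\|P_{\theta'})\le C|\theta-\theta'|^2$, so a Bayes mixture has logarithmic-loss regret $O(\log T)$ on it. Taking $\alpha=0$ shows that the square root in the bound of Merhav and Feder cannot be improved over regular sources, even if a null set of parameters is discarded.

### 3.4 A summary of the regimes

| Regime | Condition, in addition to Assumption 2.1 | Optimal regret at almost every $\theta$ |
|---|---|---|
| Curved | Assumption 2.2 and $\kappa(\theta)>0$ | $(\kappa(\theta)+o(1))\log T$ |
| Flat | Assumption 2.2 and $\kappa(\theta)=0$ | $o(\log T)$ |
| Rough | Risks have uniformly $\alpha$-Hölder gradients | at most $T^{(1-\alpha)/2+o(1)}$ |

*Table 1. The first two rows hold for each individual problem. The exponent in the third row is sharp over the class.*

## 4 Regret for Markov sources

Let $S_0,S_1,\dots$ be a Markov chain on a finite set, started at a fixed state $s_0$, with transition matrix $M_\theta$. Chains of higher order are included by enlarging the state. Suppose that the matrices $M_\theta$ are irreducible and have the same zero entries. Suppose also that $\theta\mapsto M_\theta$ is injective and twice continuously differentiable, with injective derivative.

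Let $\pi_\theta$ be the stationary law. The Fisher information per step is
$$J(\theta)=\sum_{s,s':\,M_\theta(s,s')>0}\pi_\theta(s)\,\frac{\nabla M_\theta(s,s')\,\nabla M_\theta(s,s')^\top}{M_\theta(s,s')}.$$

The predictor chooses $A_t$ after seeing $S_0,\dots,S_t$ and incurs a bounded loss $\ell(A_t,S_t,S_{t+1})$. In state $s$ its risk is $R_s(a,\theta)=\sum_{s'}M_\theta(s,s')\ell(a,s,s')$. Let $r_s$ be the corresponding excess risk. Let $\kappa_s$ be the coefficient of Definition 3.1 for the risks $R_s$ and this matrix $J$. Put
$$\mathrm{Reg}_T(\theta)=\sum_{t=1}^Tr_{S_t}(A_t,\theta),\qquad\kappa(\theta)=\sum_s\pi_\theta(s)\,\kappa_s(\theta).$$

**Theorem 4.1 (Markov sources).** *Every predictor satisfies $\liminf_T\mathrm{Reg}_T(\theta)/\log T\ge\kappa(\theta)$ almost surely, at almost every $\theta$. Some predictor satisfies $\mathrm{Reg}_T(\theta)/\log T\to\kappa(\theta)$ almost surely, at almost every $\theta$. Both statements also hold for expected regret.*

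The proof is in Appendix D. It applies the memoryless results to the excursions of the chain from $s_0$.

## 5 Conclusion

Rissanen's theorem extends to every bounded loss for twice continuously differentiable regular memoryless sources and for finite Markov chains. The constant $d/2$ becomes a curvature measured against Fisher information, and the bound holds along almost every sample path. Kinks in the oracle risk, which drive the worst case, do not affect this constant. Roughness of the source does matter, and can make the regret polynomial at almost every parameter.

The results are asymptotic, and the convergence is not claimed to be uniform in $\theta$. We make no claim about the computational cost of the attaining predictor. General sources with infinite memory, such as hidden Markov models, are not covered.

## References

- Abernethy J, Agarwal A, Bartlett PL, Rakhlin A (2009). A stochastic view of optimal regret through minimax duality. *COLT*.
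- Barron AR (1985). *Logically Smooth Density Estimation*. PhD thesis, Stanford University.
- Barron AR, Hengartner N (1998). Information theory and superefficiency. *Ann. Statist.* 26.
- Clarke BS, Barron AR (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36.
- Dawid AP (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc. A* 147.
- Durrett R (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.
- Efron B (1975). The efficiency of logistic regression compared to normal discriminant analysis. *J. Amer. Statist. Assoc.* 70.
- Evans LC, Gariepy RF (2015). *Measure Theory and Fine Properties of Functions*, revised ed. CRC Press.
- Frey M, Manton JH, Zhu J (2026). Online prediction of stochastic sequences with high probability regret bounds. arXiv:2602.16236.
- Frongillo R, Luo H, Mehta NA, Schneider J (2026). Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.
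- Hafez-Kolahi H, Moniri B, Kasaei S, Soleymani Baghshah M (2021). Rate-distortion analysis of minimum excess risk in Bayesian learning. *ICML*.
- Hafez-Kolahi H, Moniri B, Kasaei S (2023). Information-theoretic analysis of minimax excess risk. *IEEE Trans. Inform. Theory* 69.
- Hutter M (2003). Optimality of universal Bayesian sequence prediction for general loss and alphabet. *J. Mach. Learn. Res.* 4.
- Kechris AS (1995). *Classical Descriptive Set Theory*. Springer.
- Lacey MT, Philipp W (1990). A note on the almost sure central limit theorem. *Statist. Probab. Lett.* 9.
- Le Cam L (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.
- Merhav N, Feder M (1995). A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inform. Theory* 41.
- Merhav N, Feder M (1998). Universal prediction. *IEEE Trans. Inform. Theory* 44.
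- Merhav N, Feder M, Gutman M (1993). Some properties of sequential predictors for binary Markov sources. *IEEE Trans. Inform. Theory* 39.
- Rissanen J (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30.
- Skouras K, Dawid AP (1998). On efficient point prediction systems. *J. Roy. Statist. Soc. B* 60.
- van der Vaart AW (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wei CZ (1992). On predictive least squares principles. *Ann. Statist.* 20.
- Williams D (1991). *Probability with Martingales*. Cambridge University Press.
- Xu A, Raginsky M (2022). Minimum excess risk in Bayesian learning. *IEEE Trans. Inform. Theory* 68.
- Yamanishi K (1998). A decision-theoretic extension of stochastic complexity and its applications to learning. *IEEE Trans. Inform. Theory* 44.

## Appendix A. The lower bound

### A.1 Standard results and notation

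The appendices use the following facts.

- **(F1)** A concave function on an open convex set has a second-order expansion almost everywhere (Alexandrov's theorem). A measurable function $g$ is approximately continuous at almost every $\theta$: for each $\varepsilon>0$, the set $\{y:|g(y)-g(\theta)|>\varepsilon\}$ has density zero at $\theta$. See Evans and Gariepy (2015, §6.4 and §1.7).
- **(F2)** Under Assumption 2.1, fix $\theta$ and let $L_n(u)=\prod_{i\le n}(p_{\theta+u/\sqrt n}/p_\theta)(Z_i)$. Under $\mathbb P_\theta$ there are $\Delta_n\Rightarrow N(0,J)$, with $J=J(\theta)$, such that $\log L_n(u)=u^\top\Delta_n-\frac12u^\top Ju+o_{\mathbb P}(1)$ for each $u$ (van der Vaart 1998, Theorem 7.2).
- **(F3)** If $l\ge0$ has convex sublevel sets that are symmetric about the origin, and $G$ is a centered Gaussian vector, then $\mathbb E\,l(G+v)\ge\mathbb E\,l(G)$ for all $v$ (Anderson's lemma; van der Vaart 1998, Lemma 8.5).
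- **(F4)** If $X_n\to0$ almost surely, the $X_n$ are uniformly bounded, and the $\sigma$-fields $\mathcal G_n$ increase, then $\mathbb E[X_n\mid\mathcal G_n]\to0$ almost surely (Durrett 2019, §4.6).
- **(F5)** A Borel subset of a product of two Polish spaces whose sections are nonempty and compact contains the graph of a Borel function (Kechris 1995, Theorem 18.18).
- **(F6)** Let $V_i\ge0$ be adapted and uniformly bounded, with conditional means $v_i$ given the past. Then $\sum_{i\le k}V_i/\sum_{i\le k}v_i\to1$ almost surely on $\{\sum_iv_i=\infty\}$. This follows from the martingale strong law (Williams 1991, §§12.13–12.15).

For large $n$, put
$$m_n=\lfloor n/(\log n)^4\rfloor,\qquad n^+=\lceil n(\log n)^5\rceil.$$
Eventually $m_n$ is nondecreasing and $m_{n^+}\ge n$. Finitely many initial indices never affect our limits, and we ignore them. When $\theta$ is fixed, $G$ denotes a $N(0,J(\theta)^{-1})$ vector.

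**Lemma A.1 (Logarithmic strong law).** *Let $V_n\ge0$ with $\sup_n\mathbb EV_n^2<\infty$. Suppose that for large $n$, $V_n$ and $V_k$ are uncorrelated whenever $k\ge n(\log n)^6$. Then $\sum_{n\le T}(V_n-\mathbb EV_n)/n=o(\log T)$ almost surely.*

*Proof.* The variance of the sum is at most
$$C\sum_{n\le T}\frac1n\sum_{n\le k<n(\log n)^6}\frac1k=O(\log T\,\log\log T).$$
Chebyshev's inequality and the Borel–Cantelli lemma give the claim along $T_j=\lfloor e^{j^2}\rfloor$. The sum $\sum_{n\le T}V_n/n$ is monotone in $T$, and its mean changes by $O(j)=o(\log T_j)$ between $T_j$ and $T_{j+1}$. The claim follows for all $T$. ∎

### A.2 From local Bayes risks to almost-sure bounds

Fix $\rho\ge1$. Let $I_n(\theta)$ be the half-open dyadic cube that contains $\theta$ and has side length in $[\rho/\sqrt n,\,2\rho/\sqrt n)$. These cubes are nested in $n$.

Let $\xi_n(a,w)\in[0,N]$ be losses such that $\xi_n(A_n,w)$ is jointly measurable in $w$, the data and the seed. Define the local Bayes risk
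$$B_n(\theta)=\inf_A\frac1{|I_n(\theta)|}\int_{I_n(\theta)}\mathbb E_w\,\xi_n(A,w)\,dw,$$
where $A$ ranges over rules based on $n$ observations.

**Lemma A.2.** *Let Assumption 2.1 hold. Suppose that, for almost every $\theta$,*
$$\sup_a|\xi_n(a,w_n)-\xi_n(a,\theta)|\to0\quad\text{whenever }\sqrt n\,|w_n-\theta|\to0.\tag{A.1}$$
*Fix a predictor and $\beta\in[0,1)$. Then for almost every $\theta$, almost surely,*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{T^\beta<n\le T}\frac{\xi_n(A_n,\theta)}n\ \ge\ (1-\beta)\liminf_{n\to\infty}B_n(\theta).$$

*Proof.* Countably many dyadic cubes with closure in $\Theta$ cover $\Theta$. Draw $W$ uniformly from one of them, and then draw the data from $P_W$. By Fubini's theorem it suffices to prove the claim almost surely with $W$ in place of $\theta$. Define
$$\mathcal G_n=\sigma\big(\text{seed},\,I_n(W),\,Z_1,\dots,Z_{m_n}\big),\qquad X_n=\xi_n(A_n,W),\qquad\eta_n=\mathbb E[X_n\mid\mathcal G_n].$$
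The $\sigma$-fields $\mathcal G_n$ increase.

**Replacing $X_n$ by $\eta_n$.** Let $\bar X_n$ be the average of $\xi_n(A_n,w)$ over $w\in I_{n^+}(W)$. It is $\mathcal G_{n^+}$-measurable because $m_{n^+}\ge n$. The cube $I_{n^+}(W)$ has diameter $o(n^{-1/2})$, so (A.1) gives $\bar X_n-X_n\to0$ almost surely. By (F4), also $\mathbb E[\bar X_n\mid\mathcal G_n]-\eta_n\to0$ almost surely.

Put $D_n=\bar X_n-\mathbb E[\bar X_n\mid\mathcal G_n]$. For $k\ge n^+$, the variable $D_n$ is $\mathcal G_k$-measurable and $\mathbb E[D_k\mid\mathcal G_k]=0$. Thus $\mathbb E[D_nD_k]=0$. Lemma A.1, applied to $D_n+N$, now yields
$$\sum_{n\le T}\frac{X_n-\eta_n}{n}=o(\log T)\quad\text{almost surely}.\tag{A.2}$$

**Bounding $\eta_n$.** Let $\tau_n$ be the total variation distance between the conditional law of $W$ given $\mathcal G_n$ and the uniform law on $I_n(W)$.

With the seed and the first $m_n$ observations held fixed, $A_n$ is a rule based on at most $n$ further observations. Given $W=w$, those observations are independent with law $P_w$. The risk of this rule, averaged uniformly over $I_n(W)$, is at least $B_n(W)$. Hence
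$$\eta_n\ge B_n(W)-N\tau_n.\tag{A.3}$$

Conditionally on the cube $I_n(W)$, the mean of $\tau_n$ is the total variation distance between the joint law of $W$ and $(Z_1,\dots,Z_{m_n})$ and the product of its marginals. This is at most
$$\sup_{w,w'\in I_n(W)}\mathrm{TV}(P_w^{m_n},P_{w'}^{m_n})\le\sqrt{m_n}\sup_{w,w'\in I_n(W)}\|\sqrt{p_w}-\sqrt{p_{w'}}\|_2\le\frac C{(\log n)^2}.$$
The first step bounds total variation by Hellinger distance, and the second uses Assumption 2.1. Therefore $\sum_n\tau_n/n$ has finite mean and is finite almost surely. Combining this with (A.3), and with (A.2) at $T$ and at $T^\beta$, proves the lemma. ∎

### A.3 The excess risk near an expansion point

In this subsection and the next, Assumptions 2.1 and 2.2 hold and $\theta$ is an expansion point.

**Lemma A.3.** *Let $\delta_j\to0$ be positive, let $f_j\in\mathcal F$, and put $\psi_j(u)=\delta_j^{-2}\,r(f_j,\theta+\delta_ju)$. Suppose that $\psi_j(u_j)$ is bounded for some bounded sequence $(u_j)$. Then along a subsequence, $\nabla^2f_j(\theta)-\nabla^2h(\theta)\to Q\in\mathcal Q(\theta)$, and $\psi_j$ converges locally uniformly to*
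$$c+\tfrac12(u-v)^\top Q(u-v)\qquad\text{for some }c\ge0,\ v\in\mathbb R^d.$$

*Proof.* Expand $f_j$ and $h$ at $\theta$, using equicontinuity of the Hessians. This gives $\psi_j=q_j+o(1)$ locally uniformly, where $q_j$ is a quadratic polynomial with Hessian $Q_j=\nabla^2f_j(\theta)-\nabla^2h(\theta)$. The matrices $Q_j$ are bounded, and so are the values $q_j(u_j)$.

Since $\psi_j\ge0$, for large $j$ and every unit vector $e$,
$$-1\le q_j(u_j-e)=q_j(u_j)-e^\top\nabla q_j(u_j)+\tfrac12e^\top Q_je.$$
So $\nabla q_j(u_j)$ is bounded, and hence so are all coefficients of $q_j$.

Pass to a subsequence along which these coefficients converge and $f_j\to f\in\mathcal F$. Since $r(f_j,\theta)=\delta_j^2\psi_j(0)\to0$, we have $f\in\mathcal F(\theta)$, so $Q=\lim Q_j$ lies in $\mathcal Q(\theta)$. The limiting polynomial is nonnegative on $\mathbb R^d$. It therefore attains a minimum $c\ge0$ at some $v$ and has the stated form. ∎

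We record two consequences. First, the losses
$$\xi_n(f,w)=\min\{N,\ n\,r(f,w)\}\tag{A.4}$$
satisfy (A.1). Otherwise, along a subsequence, there would be $f_n$ for which $\xi_n(f_n,w_n)$ and $\xi_n(f_n,\theta)$ stay a fixed distance apart. One of the two is then below $N$, so Lemma A.3 applies with $\delta_n=n^{-1/2}$. Locally uniform convergence to a continuous limit gives a contradiction.

Second, for any choice of $f_y\in\mathcal F(y)$, as $y\to\theta$,
$$r(f_y,\theta)=\tfrac12(y-\theta)^\top\big(\nabla^2f_y(\theta)-\nabla^2h(\theta)\big)(y-\theta)+o(|y-\theta|^2).\tag{A.5}$$
To see this, take $y_j\to\theta$ with $y_j\ne\theta$, and set $\delta_j=|y_j-\theta|$ and $u_j=(y_j-\theta)/\delta_j$. Then $\psi_j(u_j)=0$. Along a subsequence, $u_j\to u$ and the limit in Lemma A.3 vanishes at $u$. Thus $c=0$ and $Qu=Qv$, which gives $\psi_j(0)\to\frac12u^\top Qu$. Every sequence has such a subsequence, so (A.5) follows.

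### A.4 The local Bayes risk

Put $l_Q(x)=\min\{N,\frac12x^\top Qx\}$ and $\kappa_N(\theta)=\min_{Q\in\mathcal Q(\theta)}\mathbb E\,l_Q(G)$.

**Lemma A.4.** *For the losses (A.4),*
$$\liminf_nB_n(\theta)\ge\kappa_N(\theta)-\frac{N\,\mathbb E\|G\|_1}{\rho}.$$

*Proof.* Let $U_n=\sqrt n\,(I_n(\theta)-\theta)\subseteq[-2\rho,2\rho]^d$. Pass to a subsequence that attains the lower limit and along which $U_n$ converges to a cube $U$ of side at least $\rho$.

Write $L(u,\Delta)=\exp(u^\top\Delta-\frac12u^\top Ju)$ and fix $b>0$. A change of measure, discarding the singular part, gives
$$|U_n|\,B_n(\theta)\ge\mathbb E_\theta\inf_{f\in\mathcal F}\int_{U_n}\xi_n(f,\theta+u/\sqrt n)\,\min\{b,L_n(u)\}\,du.$$
By (F2) and bounded convergence, the right side equals $\mathbb E_\theta\Phi_n(\Delta_n)+o(1)$, where
$$\Phi_n(\Delta)=\inf_{f\in\mathcal F}\int_{U_n}\xi_n(f,\theta+u/\sqrt n)\,\min\{b,L(u,\Delta)\}\,du.$$

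For deterministic $x_n\to x$, we claim that
$$\liminf_n\Phi_n(x_n)\ge\Phi^b(x):=\inf_{Q\in\mathcal Q(\theta),\,v\in\mathbb R^d}\int_Ul_Q(u-v)\min\{b,L(u,x)\}\,du.$$
Take minimizers $f_n$. Along a subsequence on which $\xi_n(f_n,\theta+u/\sqrt n)=N$ for all $u\in U_n$, the bound holds because $l_Q\le N$. Along a subsequence on which this fails, Lemma A.3 applies and gives the bound. This proves the claim.

Skorokhod's representation and Fatou's lemma now give $|U|\liminf_nB_n(\theta)\ge\mathbb E\,\Phi^b(JG)$. Let $b\to\infty$. For each $x$ the cap is eventually inactive, so monotone convergence removes it.

Let $\varphi$ be the density of $G$. Since $\varphi(y)L(u,Jy)=\varphi(u-y)$,
$$|U|\liminf_nB_n(\theta)\ge\int_{\mathbb R^d}\inf_{Q,v}\int_Ul_Q(u-v)\,\varphi(u-y)\,du\,dy.$$
By (F3), the inner integral is at least $\kappa_N(\theta)-N\,\mathbb P(y+G\notin U)$. It is also nonnegative, so we may restrict the outer integral to $y\in U$. Finally,
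$$\int_U\mathbb P(y+G\notin U)\,dy=\mathbb E\,|U\setminus(U-G)|\le|U|\,\frac{\mathbb E\|G\|_1}{\rho}.\qquad∎$$

### A.5 Proof of Theorem 3.3

Apply Lemma A.2 with $\beta=0$ to the losses (A.4), for all positive integers $N$ and $\rho$. Since $r(A_n,\theta)\ge\xi_n(A_n,\theta)/n$, Lemma A.4 shows that for almost every $\theta$, almost surely,
$$\liminf_T\frac{\mathrm{Reg}_T(\theta)}{\log T}\ge\kappa_N(\theta)-\frac{N\,\mathbb E\|G\|_1}\rho\qquad\text{for all }N,\rho.$$
Let $\rho\to\infty$ and then $N\to\infty$. The set $\mathcal Q(\theta)$ is bounded and $\mathbb E\,G^\top QG=\operatorname{tr}(J^{-1}Q)$, so $\kappa_N(\theta)\to\kappa(\theta)$. Fatou's lemma gives the statement for expected regret. ∎

## Appendix B. Attainment

### B.1 An estimator that converges in total variation

**Lemma B.1.** *Under Assumption 2.1 there are randomized estimators $\hat\theta_n$, based on $n$ observations, such that for every $\theta\in\Theta$ the law of $\sqrt n(\hat\theta_n-\theta)$ converges to $N(0,J(\theta)^{-1})$ in total variation and has bounded fourth moments.*

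*Proof.* Fix a compact set $K\subset\Theta$ and $\varepsilon>0$. Let $\dot\ell_\theta$ be the score. For a bounded vector statistic $g$, the mean $\gamma(\theta)=\mathbb E_\theta g$ is continuously differentiable, with derivative $D(\theta)=\mathbb E_\theta[g\,\dot\ell_\theta^\top]$. Its covariance $\Sigma(\theta)$ is continuous.

**Choice of the statistic.** For $\theta_0\in K$, consider $g=\dot\ell_{\theta_0}\mathbf 1\{|\dot\ell_{\theta_0}|\le b\}$. As $b\to\infty$, both $D(\theta_0)$ and $\Sigma(\theta_0)$ tend to $J(\theta_0)$. Hence $K$ is covered by finitely many open balls $O_i$, each with a bounded statistic $g_i$ such that on $O_i$ the matrix $D_i$ is invertible and
$$D_i^{-1}\Sigma_iD_i^{-\top}\preceq J^{-1}+\varepsilon I,\qquad|\gamma_i(\theta)-\gamma_i(\theta')|\ge c|\theta-\theta'|,$$
with $c>0$.

The pairs in $K^2$ that lie in no $O_i^2$ form a compact set disjoint from the diagonal. By injectivity and compactness, the means of finitely many indicators separate all these pairs. Stack these indicators and the $g_i$ into one statistic $g$. After decreasing $c$, we have $|\gamma(\theta)-\gamma(\theta')|\ge c|\theta-\theta'|$ throughout $K$.

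Take a continuous partition of unity $(\chi_i)$ on $K$ subordinate to $(O_i)$. Let $H(\theta)$ be the matrix that applies $\chi_i(\theta)D_i(\theta)^{-1}$ to the block $g_i$ and sums over $i$. Then $HD=I$. Convexity of variance gives $H\Sigma H^\top\preceq J^{-1}+\varepsilon I$. Thus
$$\Gamma:=J^{-1}+2\varepsilon I-H\Sigma H^\top\succeq\varepsilon I.$$

**The estimator.** Let $\bar g$ be the sample mean of $g$, and let $\tilde\theta$ be a measurable minimizer of $|\bar g-\gamma(\cdot)|$ over $K$. With an independent $\zeta\sim N(0,I)$, set
$$\hat\theta=\tilde\theta+H(\tilde\theta)\big(\bar g-\gamma(\tilde\theta)\big)+n^{-1/2}\,\Gamma(\tilde\theta)^{1/2}\zeta.$$
For $\theta\in K$ we have $|\tilde\theta-\theta|\le2|\bar g-\gamma(\theta)|/c$. By Hoeffding's inequality, every moment of $\sqrt n(\hat\theta-\theta)$ is therefore bounded uniformly in $n$ and $\theta\in K$. Since $HD=I$, uniformly on $K$,
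$$\tilde\theta+H(\tilde\theta)\big(\bar g-\gamma(\tilde\theta)\big)-\theta=H(\theta)\big(\bar g-\gamma(\theta)\big)+o\big(|\bar g-\gamma(\theta)|\big).$$

Along any sequence of true parameters $\theta_n\to\theta$ in $K$, this error times $\sqrt n$ converges in law to $N(0,H\Sigma H^\top(\theta))$, by the Lindeberg theorem. Also $\Gamma(\tilde\theta)\to\Gamma(\theta)$ in probability. After the Gaussian term is added, the densities converge pointwise, and hence in total variation by Scheffé's lemma.

By compactness, $\sqrt n(\hat\theta-\theta)$ converges to $N(0,J(\theta)^{-1}+2\varepsilon I)$ in total variation and in fourth moment, uniformly on $K$.

**Removing $K$ and $\varepsilon$.** Take compact sets $K_j\uparrow\Theta$ and $\varepsilon_j=1/j$. Choose increasing $n_j$ such that, for $n\ge n_j$, both uniform errors of the $j$th estimator are at most $1/j$. Use the $j$th estimator for $n_j\le n<n_{j+1}$. ∎

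### B.2 Proof of Theorem 3.4

**The predictor.** The function $y\mapsto\min_{f\in\mathcal F(y)}\operatorname{tr}(J(y)^{-1}\nabla^2f(y))$ is lower semicontinuous, by compactness of $\mathcal F$. So the pairs $(y,f)$ with $f\in\mathcal F(y)$ attaining this minimum form a Borel set with nonempty compact sections. Let $y\mapsto f_y$ be a Borel selection given by (F5). For $y\notin\Theta$, let $f_y$ be a fixed element of $\mathcal F$.

Fix actions $a_1,a_2,\dots$ whose risks are dense in $\mathcal F$, and compact sets $K_n\uparrow\Theta$. At time $n$, apply the estimator of Lemma B.1 to $Z_{m_n+1},\dots,Z_n$, with fresh noise, and call the result $Y_n$. Play the first $a_i$ whose risk is within $n^{-2}$ of $f_{Y_n}$ on $K_n$.

**Expected excess risk.** Let $\theta$ be an expansion point at which $y\mapsto\nabla^2f_y(y)$ is approximately continuous. By (F1), almost every $\theta$ qualifies. Put $G_n=\sqrt n(Y_n-\theta)$ and $V_n=n\,r(A_n,\theta)$. Since $m_n/n\to0$, the law of $G_n$ converges to that of $G$ in total variation and has bounded fourth moments.

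If a set $E$ has density zero at $\theta$, then $\mathbb P(\theta+G/\sqrt n\in E)\to0$. Convergence in total variation gives $\mathbb P_\theta(Y_n\in E)\to0$ as well. Hence $\nabla^2f_{Y_n}(Y_n)\to\nabla^2f_\theta(\theta)$ in probability. By equicontinuity, $\nabla^2f_{Y_n}(\theta)$ has the same limit. Now (A.5) gives
$$V_n\Rightarrow\tfrac12G^\top\big(\nabla^2f_\theta(\theta)-\nabla^2h(\theta)\big)G.$$
By the choice of $f_\theta$, this limit has mean $\kappa(\theta)$.

Equation (A.5) and the boundedness of $r(\cdot,\theta)$ give $r(f_y,\theta)\le C_\theta|y-\theta|^2$ for all $y$. Thus $V_n\le C_\theta(1+|G_n|^2)$, so $(V_n)$ is bounded in $L^2$ and $\mathbb E_\theta V_n\to\kappa(\theta)$.

**Almost-sure convergence.** For $k\ge n^+$, the variables $V_n$ and $V_k$ depend on disjoint observations and independent noise. Since $\mathrm{Reg}_T(\theta)=\sum_{n\le T}V_n/n$, Lemma A.1 completes the proof. ∎

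### B.3 Derivation of equation (3.1)

The Bayes classifier $a_\theta(x)=\operatorname{sign}(\theta^\top x)$ is almost surely unique, and classifiers with vanishing excess risk converge to it in probability. So $\mathcal F(\theta)=\{R(a_\theta,\cdot)\}$.

Let $\omega$ be the angle between $w$ and $\theta$. The classifiers $a_\theta$ and $a_w$ disagree on a double wedge of angle $\omega$. Let $\varrho$ be the norm of a standard planar Gaussian, so that $\mathbb E\varrho=\sqrt{\pi/2}$. As $w\to\theta$,
$$r(a_\theta,w)=\frac1\pi\int_0^\omega\mathbb E\tanh\!\big(\tfrac12|w|\varrho\sin t\big)\,dt=\frac{|\theta|\,\omega^2}{4\sqrt{2\pi}}\,(1+o(1)).$$
Let $P$ be the orthogonal projection onto $\theta^\perp$. Then $\omega=(1+o(1))\,|P(w-\theta)|/|\theta|$, so $Q=P/(2\sqrt{2\pi}\,|\theta|)$.

On $\theta^\perp$, the matrix $J(\theta)=\mathbb E[\sigma'(\theta^\top X)XX^\top]$ acts as the scalar
$$\mathbb E\,\sigma'(\theta^\top X)=\frac1{\sqrt{2\pi}\,|\theta|}\int\sigma'(x)\,e^{-x^2/(2|\theta|^2)}\,dx.$$
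Substitution gives the formula. The inequality follows from $\int\sigma'=1$.

## Appendix C. Proof of Theorem 3.5

### C.1 The upper bound

We work inside a ball with closure in $\Theta$. There, on any ball of radius $\delta$, each risk function is within $C\delta^{1+\alpha}$ of its tangent plane at the center.

**Second differences of the oracle risk.** Put $\Delta_vh(\theta)=2h(\theta)-h(\theta+v)-h(\theta-v)$. For every action,
$$h(\theta+v)+h(\theta-v)\le R(a,\theta+v)+R(a,\theta-v)\le2R(a,\theta)+C|v|^{1+\alpha}.$$
Hence $\Delta_vh\ge-C|v|^{1+\alpha}$. For a smooth compactly supported $\chi\ge0$, we also have $\int\chi\,\Delta_vh=\int h\,\Delta_v\chi=O(|v|^2)$. Together these give $\int\chi\,|\Delta_vh|=O(|v|^{1+\alpha})$.

With $e_1,\dots,e_d$ the coordinate vectors, define
$$\Omega(\theta,\delta)=\delta^{1+\alpha}+\sum_{i=1}^d|\Delta_{\delta e_i}h(\theta)|.$$
Then the sum over large $k$ of $k^{-2}2^{k(1+\alpha)}\Omega(\theta,2^{-k})$ is locally integrable. So, for almost every $\theta$,
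$$\Omega(\theta,2^{-k})=O\big(k^22^{-k(1+\alpha)}\big).\tag{C.1}$$

**The oracle risk is nearly affine.** Let $O$ be the $\ell_1$ ball of radius $\delta$ about $\theta$, and write $\Omega=\Omega(\theta,\delta)$. Choose $a_0$ with $r(a_0,\theta)\le\delta^{1+\alpha}$, and set
$$\lambda(w)=h(\theta)+\nabla R(a_0,\theta)^\top(w-\theta).$$
Then $h-\lambda\le C\delta^{1+\alpha}$ on $O$. The values of $h-\lambda$ at the opposite vertices $\theta\pm\delta e_i$ sum to $-\Delta_{\delta e_i}h(\theta)$. Hence $h-\lambda\ge-C\Omega$ at every vertex.

The same lower bound holds at the vertices for each $R(a,\cdot)-\lambda$. That function is affine up to $C\delta^{1+\alpha}$, so the bound extends to all of $O$ with a larger constant. Taking the infimum over $a$ gives $|h-\lambda|\le C\Omega$ on $O$.

**The cost of a wrong parameter.** Each $r(a,\cdot)$ is therefore affine up to $C\Omega$ on $O$. If $\|y-\theta\|_1\le\delta/2$, then
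$$r(a,\theta)\le r(a,\theta)+r(a,2y-\theta)\le2r(a,y)+C\Omega.$$
Choose $\delta=2^{-k}$ comparable to $|y-\theta|$ and use (C.1). For almost every $\theta$ and every $\varepsilon\in(0,1)$, we obtain
$$r(a,\theta)\le2r(a,y)+C_{\theta,\varepsilon}|y-\theta|^{1+\alpha-\varepsilon}$$
for all $a$ and all $y$ near $\theta$. The bound extends to all $y\in\Theta$ because $r(\cdot,\theta)$ is bounded.

Fix a countable list of actions whose risks are dense among all risks for locally uniform convergence. With $\hat\theta_n$ from Lemma B.1, play the first action with $r(a,\hat\theta_n)\le n^{-2}$, or a fixed action if $\hat\theta_n\notin\Theta$. Then
$$\mathbb E_\theta\,r(A_n,\theta)=O\big(n^{-(1+\alpha-\varepsilon)/2}\big),\qquad\mathbb E_\theta\,\mathrm{Reg}_T(\theta)=O\big(T^{(1-\alpha+\varepsilon)/2}\big).$$
Markov's inequality, the Borel–Cantelli lemma along $T=2^j$, and monotonicity of the regret give the almost-sure bound. ∎

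### C.2 The lower bound

**The source.** Let $\Theta=(0,1)$. The feature is $X=(k,\phi)$. The integer $k\ge0$ has probability proportional to $(k+1)^{-2}$, and $\phi$ is independent and uniform on $[0,2\pi)$. The label $Y\in\{-1,1\}$ has conditional mean
$$\nu_\theta(k,\phi)=\tfrac12\,2^{-k(1+\alpha)}\sin(2^k\theta+\phi).$$

Relative to the law of $X$ times counting measure, the density $(1+y\nu_\theta)/2$ lies in $[\frac14,\frac34]$. Its derivative in $\theta$ is continuous and uniformly bounded, and
$$|\partial_\theta\nu_\theta-\partial_\theta\nu_{\theta'}|\le\tfrac12\,2^{-k\alpha}\min\{2,\,2^k|\theta-\theta'|\}\le|\theta-\theta'|^\alpha.$$
Dominated convergence gives continuous differentiability of $\sqrt{p_\theta}$ in $L^2$. The component $k=0$ gives injectivity and $J>0$. So the hypotheses of part 1 hold.

**One scale for each time.** The actions are all measurable classifiers $a(k,\phi)\in\{-1,1\}$, and $r(a,\theta)=\mathbb E\,(-a(X)\nu_\theta(X))^+$. Choose $k_n$ with $\sqrt n\le2^{k_n}<2\sqrt n$, and put
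$$\xi_n(a,w)=\frac1{2\pi}\int_0^{2\pi}\big(-a(k_n,\phi)\sin(2^{k_n}w+\phi)\big)^+d\phi\ \in[0,1].$$
Keeping only the contribution of $k=k_n$ gives, for $n\ge2$ and some $c>0$,
$$r(a,\theta)\ge c\,n^{-(1+\alpha)/2}(\log n)^{-2}\,\xi_n(a,\theta).\tag{C.2}$$
The function $\xi_n(a,\cdot)$ is $2\sqrt n$-Lipschitz, so (A.1) holds.

**The local Bayes risk.** Let $t=\pi2^{-k_n}\le\pi/\sqrt n$. Shifting $w$ by $t$ reverses the sign of the sine. Thus $\xi_n(a,w)+\xi_n(a,w+t)=2/\pi$ for every $a$. For any rule $A$ based on $n$ observations, and for large $n$,
$$\mathbb E_w\xi_n(A,w)+\mathbb E_{w+t}\xi_n(A,w+t)\ge\frac2\pi\int\min\{p_w^{\otimes n},p_{w+t}^{\otimes n}\}\ge\frac1\pi\Big(\int\sqrt{p_wp_{w+t}}\Big)^{2n}\ge c'>0.$$
The last step uses $\int\sqrt{p_wp_{w+t}}\ge1-C/n$.

Take $\rho=2\pi$. If $w$ lies in the left half of $I_n(\theta)$, then $w+t\in I_n(\theta)$. Integrating over that half gives $B_n(\theta)\ge c'/4$.

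**Conclusion.** By (C.2) and Lemma A.2, for each rational $\beta\in(0,1)$ and almost every $\theta$, almost surely for large $T$,
$$\mathrm{Reg}_T(\theta)\ge c\,\frac{T^{\beta(1-\alpha)/2}}{(\log T)^2}\sum_{T^\beta<n\le T}\frac{\xi_n(A_n,\theta)}n\ge c_\beta\,\frac{T^{\beta(1-\alpha)/2}}{\log T},$$
with $c_\beta>0$. Let $\beta\uparrow1$. ∎

## Appendix D. Proof of Theorem 4.1

The proofs of Theorems 3.3 and 3.4 use the loss only through the functions $R(a,\cdot)$. They therefore apply to any family of functions satisfying Assumption 2.2, paired with any source satisfying Assumption 2.1. Each family $R_s$ satisfies Assumption 2.2. We pair it with the following source.

**Excursions.** Cut the chain at its returns to $s_0$. The excursions are independent and identically distributed. The probability $p_\theta(z)$ of an excursion $z$ of length $|z|$ is a product of $|z|$ transition probabilities.

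Locally uniformly in $\theta$, we have $|\nabla\sqrt{p_\theta(z)}|\le C|z|\sqrt{p_\theta(z)}$, and the length has exponential tails. Hence $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$.

Let $\bar\tau$ be the mean length, and let $N(s)$ be the number of steps of an excursion that start in $s$. Then $\mathbb E_\theta N(s)=\bar\tau\,\pi_\theta(s)$. The law of an excursion determines $M_\theta$ through ratios of expected transition counts, which gives injectivity. Its score is a stopped sum of martingale differences, so its Fisher information is $\bar\tau J(\theta)\succ0$.

Thus Assumption 2.1 holds. The coefficient of the family $R_s$ for this source is $\kappa_s(\theta)/\bar\tau$.

**The lower bound.** Call $x$ a *prefix* if it is a finite path from $s_0$ that has not returned to $s_0$, the path of length zero included. Let $s(x)$ be its last state, and let $q_\theta(x)$ be the probability that an excursion begins with $x$. Let $A_{i,x}$ be the action that the predictor would take after $i$ complete excursions followed by $x$.

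For fixed $x$, the sequence $(A_{i,x})_i$ is a predictor for the excursion source. By Theorem 3.3, for almost every $\theta$, almost surely and simultaneously for all $x$,
$$\liminf_{k\to\infty}\frac1{\log k}\sum_{i\le k}r_{s(x)}(A_{i,x},\theta)\ge\frac{\kappa_{s(x)}(\theta)}{\bar\tau}.$$

The $i$th term is actually incurred when excursion $i+1$ begins with $x$. Given the seed and the earlier excursions, this has probability $q_\theta(x)$. By (F6), the incurred terms satisfy the same bound multiplied by $q_\theta(x)$.

Distinct pairs $(i,x)$ correspond to distinct times. The number of excursions completed by time $T$ is asymptotic to $T/\bar\tau$ almost surely. Summing over finitely many prefixes, and then increasing that set, gives
$$\liminf_T\frac{\mathrm{Reg}_T(\theta)}{\log T}\ge\sum_xq_\theta(x)\frac{\kappa_{s(x)}(\theta)}{\bar\tau}=\sum_s\mathbb E_\theta N(s)\,\frac{\kappa_s(\theta)}{\bar\tau}=\kappa(\theta).$$
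Fatou's lemma gives the bound for expected regret.

**Attainment.** For each state $s$, let $(A_{i,s})_i$ be the predictor of Appendix B.2 for the excursion source and the family $R_s$. Throughout excursion $i+1$, play $A_{i,s}$ in state $s$. The regret in that excursion is $V_i/i$, where
$$V_i=i\sum_sN_{i+1}(s)\,r_s(A_{i,s},\theta)$$
and $N_{i+1}(s)$ counts the steps of that excursion that start in $s$.

These counts are independent of the actions $A_{i,s}$ and have finite second moments. By Appendix B.2, for almost every $\theta$ the sequence $(V_i)$ is bounded in $L^2$ and $\mathbb E_\theta V_i\to\kappa(\theta)$. Moreover, $V_i$ and $V_k$ are independent for $k\ge(i+1)^+$. Lemma A.1 and the linear growth of the number of excursions give $\mathrm{Reg}_T(\theta)/\log T\to\kappa(\theta)$ almost surely.

At most $T+1$ excursions have begun by time $T$. Hence
$$\mathbb E_\theta\,\mathrm{Reg}_T(\theta)\le O(1)+\sum_{i\le T}\frac{\mathbb E_\theta V_i}{i}=(\kappa(\theta)+o(1))\log T,$$
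which matches the lower bound. ∎
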